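\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\tail}{\mathrm{tail}}

\begin{document}
\title{Decentralized Optimization over Directed Graphs under One-Sided Generalized Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for nonconvex decentralized optimization under $(L_0,L_1)$-smoothness usually combine a two-sided bound on the local Hessians with a bound on gradient dissimilarity. We delete the upper half of the Hessian bound and keep only $\nabla^2f_i\succeq-(L_0+L_1\|\nabla f_i\|)I$, in a form that also covers nonsmooth losses and private nonconvex constraints. Suppose that $\|\nabla f_i-\nabla F\|\le(\ell-1)\|\nabla F\|+b$, where $F$ is the global objective, with initial gap $\Delta$. We give a clipped splitting method, based on exact local proximal steps and spanning-tree averaging, that finds a point near an $\eps$-stationary point in
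$\OO\bigl(D(\ell+b/\eps)\,[1+(L_0+L_1b+L_1\ell\eps)\Delta/\eps^2]\bigr)$
rounds on a fixed strongly connected digraph of diameter $D$. When $\ell\ge10$ and the last two factors exceed absolute constants, this is optimal among zero-respecting methods on directed rings whose size is divisible by four. We then let the dissimilarity grow like a general function $\psi$ of $\|\nabla F\|$. For $L_1>0$ and every doubling $\psi$ with $\psi(s)\ge10s$, the worst-case complexity of such methods is finite for every initial gap if and only if $\int_1^\infty s\,ds/\psi(s)=\infty$. In particular, quadratic growth can be tolerated and no higher power can.
\end{abstract}

\section{Introduction}
In decentralized optimization, $N$ agents exchange messages along the links of a graph in order to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\;F(x)=\frac1N\sum_{i=1}^Nf_i(x),
\end{equation}
where only agent $i$ has access to $f_i$. Many losses used in learning have unbounded curvature. A standard model for them is the $(L_0,L_1)$-smoothness condition of Zhang et al.~\cite{zhang},
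\begin{equation}\label{eq:two}
\|\nabla^2f_i(x)\|\le L_0+L_1\|\nabla f_i(x)\|.
\end{equation}

Condition \eqref{eq:two} is not preserved by averaging, so it is usually paired with a restriction on heterogeneity. Luo et al.~\cite{luo} assume that $\nabla f_i-\nabla F$ is bounded. Bo and Wang~\cite{bo} study clipped gradient tracking on directed graphs under the weaker condition
\begin{equation}\label{eq:bw}
\|\nabla f_i(x)-\nabla F(x)\|\le(\ell-1)\|\nabla F(x)\|+b,
\end{equation}
and state an $\OO(\eps^{-2})$ iteration bound. With a server, lower bounds on the individual losses can replace such conditions~\cite{khirirat}. Liang and Luo~\cite{liang} study the hardness of finite sums that satisfy only \eqref{eq:two}, and Mei and Zhang~\cite{mei} treat locally smooth losses. All of these works bound the curvature from above.

A gradient step needs that upper bound. An agent, however, can deal with the steep parts of its own loss by local computation, so it is not evident that the network should pay for them. We therefore keep only
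\begin{equation}\label{eq:one}
\nabla^2f_i(x)\succeq-\bigl(L_0+L_1\|\nabla f_i(x)\|\bigr)I.
\end{equation}
In its nonsmooth form, this condition holds for all $(L_0,L_1)$-smooth functions and all weakly convex functions. It also holds for arbitrary convex losses of regular nonlinear models, and for constraints such as spheres and orthogonality. For constraints, \eqref{eq:bw} becomes a transversality condition. We ask two questions. How much communication is needed under \eqref{eq:one} and \eqref{eq:bw}? How much faster than in \eqref{eq:bw} can the dissimilarity grow?

Functions of this type are known in variational analysis as $\varphi$-convex~\cite{dmt} or primal-lower-nice~\cite{poliquin}. The complexity results closest to ours concern the weakly convex case $L_1=0$, under Lipschitz assumptions. Distributed subgradient methods then have rates of order $\eps^{-4}$~\cite{chen}, which is the optimal order for subgradient oracles~\cite{lipan}. Smoothing gives $\eps^{-3}$, up to logarithms, for convex composite problems~\cite{dp}. For private nonconvex constraints, progressive decoupling converges locally~\cite{rock}. The two-level method of Sun and Sun~\cite{sun} reaches an approximate KKT point in $\OO(\eps^{-4})$ iterations, or $\OO(\eps^{-3})$ if its multipliers are assumed to stay bounded. We know of no tight communication bound under \eqref{eq:one} with $L_1>0$.

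Our contributions are the following. We count communication rounds on a fixed graph, assume that the problem constants are known, and allow exact local proximal steps.
\begin{itemize}
\item We propose a clipped proximal splitting method. Under \eqref{eq:one} and \eqref{eq:bw}, it finds a point near an $\eps$-stationary point in
\[
\OO\Bigl(D\Bigl(\ell+\frac b\eps\Bigr)\Bigl[1+\frac{(L_0+L_1b+L_1\ell\eps)\Delta}{\eps^2}\Bigr]\Bigr)
\]
rounds, where $D$ is the diameter and $\Delta$ is the initial gap (Theorem~\ref{th:upper}). The bound involves no upper curvature, no Lipschitz constant and no initial gradient.

\item We prove a matching lower bound for zero-respecting methods on directed rings of size divisible by four, when $\ell\ge10$ and the last two factors exceed absolute constants (Theorem~\ref{th:lower}). Under \eqref{eq:two} and \eqref{eq:bw}, the order of the bracket is already enough for gradient steps~\cite{bo,vankov}. Relative to that rate, deleting the upper curvature bound costs exactly the factor $\ell+b/\eps$.

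\item We locate the limit of tolerable heterogeneity. Let $L_1>0$, and replace the affine growth in \eqref{eq:bw} by a doubling function $\psi$ with $\psi(s)\ge10s$. If $\int_1^\infty s\,ds/\psi(s)$ diverges, then $\OO(D\eps^{-3})$ rounds produce a short list that contains a solution (Theorem~\ref{th:general}). If it converges and $\Delta$ is large enough, then no zero-respecting method has a finite worst-case complexity, even for $\eps=1$ (Theorem~\ref{th:impossible}).
\end{itemize}
Quadratic growth of the \emph{curvature} is known to be critical for centralized gradient descent~\cite{li,tyurin}. Our threshold concerns the \emph{dissimilarity}, and it disappears under \eqref{eq:two} (Remark~\ref{rem:two}).

Section~\ref{sec:prelim} gives the assumptions and Section~\ref{sec:alg} the algorithm. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, with the longer proofs placed in the appendices. Section~\ref{sec:conc} concludes.

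Notations: $B(c,r)$ is the closed Euclidean ball, $\operatorname{clip}_r$ is the projection onto $B(0,r)$, and $1/0=\infty$. The indicator function and normal cone of a set $S$ are $\iota_S$ and $N_S$. We write $g\in\partial f(x)$ if $f(x)$ is finite and, for some $C$, we have $f(y)\ge f(x)+\langle g,y-x\rangle-C\|y-x\|^2$ for all $y$ near $x$. This is the gradient for $C^2$ functions and the usual subdifferential for weakly convex ones.

\section{Problem Formulation and Preliminaries}\label{sec:prelim}

\begin{assumption}[Lower bounded objective]\label{as:gap}
Each $f_i:\R^d\to\R\cup\{+\infty\}$ is proper and lower semicontinuous. The agents share a point $x^0$ with $F(x^0)-\inf F\le\Delta<\infty$.
\end{assumption}

The individual $f_i$ may be unbounded below.

\begin{assumption}[One-sided $(L_0,L_1)$-smoothness]\label{as:one}
There are $L_0,L_1\ge0$, not both zero, such that for all $i$, all $g\in\partial f_i(x)$ and all $y\in B(x,1/L_1)$,
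\begin{equation}\label{eq:pln}
f_i(y)\ge f_i(x)+\langle g,y-x\rangle-\frac{L_0+L_1\|g\|}2\|y-x\|^2 .
\end{equation}
\end{assumption}

For $C^2$ functions, \eqref{eq:pln} clearly implies \eqref{eq:one}. The converse is less obvious, because the gradient between $x$ and $y$ is not controlled. It holds nevertheless.

\begin{lemma}\label{lem:hess}
A $C^2$ function that satisfies \eqref{eq:one} on $\R^d$ satisfies \eqref{eq:pln} with constants $(2L_0,2L_1)$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

For example, $\exp(\exp(x_1+\sin x_2))$ satisfies \eqref{eq:one} with constants $(0,1)$, but is neither weakly convex nor $(L_0,L_1)$-smooth. The indicator of a set of reach $r$ satisfies \eqref{eq:pln} with constants $(0,1/r)$~\cite{federer}. If $h$ is closed and convex, and the $C^2$ map $\varphi$ has a $\beta$-Lipschitz Jacobian with $\|\nabla\varphi(x)^\top y\|\ge\sigma\|y\|$ for all $x,y$, then $h\circ\varphi$ satisfies \eqref{eq:pln} with constants $(0,\beta/\sigma)$.

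Next, we describe the heterogeneity.

\begin{assumption}[Dissimilarity profile]\label{as:dis}
There is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(s)\ge s$ such that every $g\in\partial F(x)$ is the average of some $g_i\in\partial f_i(x)$ satisfying
\begin{equation}\label{eq:dis}
\|g\|+\|g_i-g\|\le\psi(\|g\|),\qquad i=1,\dots,N .
\end{equation}
\end{assumption}

Condition \eqref{eq:bw} is the \emph{affine} profile $\psi(s)=b+\ell s$, with $\ell\ge1$ and $b\ge0$. We call $\psi$ \emph{doubling} if $\psi(4s)\le\kappa\psi(s)$ for all $s$ and some $\kappa\ge1$. Affine profiles are doubling with $\kappa=4$.

To interpret \eqref{eq:dis} for constraints, let $f_i=h_i+\iota_{S_i}$, where $h_i$ is $C^2$ and $\|\nabla h_i\|\le H$. Suppose that every normal $\nu$ of $\bigcap_iS_i$ is an average of normals $\nu_i$ of the sets $S_i$ with $\|\nu_i\|\le\ell'\|\nu\|$. Then \eqref{eq:dis} holds with $\ell=\ell'+2$ and $b=(\ell'+3)H$.

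Throughout, we write
\[
\rho(s)=L_0+L_1\psi(s).
\]
Two consequences of the assumptions will be used repeatedly. Let $g\in\partial f_i(x)$, $g'\in\partial f_i(x')$ and $\|x-x'\|\le1/L_1$. Adding two copies of \eqref{eq:pln} gives
\begin{equation}\label{eq:hypo}
\langle g-g',x-x'\rangle\ge-\Bigl(L_0+L_1\tfrac{\|g\|+\|g'\|}2\Bigr)\|x-x'\|^2 .
\end{equation}
Let $g\in\partial F(x)$ and $y\in B(x,1/L_1)$. Since \eqref{eq:dis} implies $\|g_i\|\le\psi(\|g\|)$, averaging \eqref{eq:pln} gives
\begin{equation}\label{eq:F}
F(y)\ge F(x)+\langle g,y-x\rangle-\tfrac12\rho(\|g\|)\|y-x\|^2 .
\end{equation}

\begin{assumption}[Network]\label{as:net}
The directed graph is fixed and strongly connected, with diameter $D\ge1$. Shortest-path trees into and out of a common root are available.
\end{assumption}

Summing along one tree and broadcasting along the other computes an exact average in $2D$ rounds, with one vector per link and round.

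Each agent accesses its function through a \emph{local resolvent}. For $z\in\R^d$ and $\gamma>0$ with $\gamma L_0<1/2$, let $J_i(z,\gamma)$ be the point $x$ such that
\begin{equation}\label{eq:J}
(z-x)/\gamma\in\partial f_i(x),\qquad\|x-z\|\le1/(2L_1).
\end{equation}
By \eqref{eq:hypo}, there is at most one such point. If there is none, the call reports failure. This is the usual proximal step when $L_1=0$, and the projection when $f_i$ is an indicator.

Finally, $c$ is an \emph{$\eps$-solution} if there are $p$ and $g\in\partial F(p)$ with
\[
\|g\|\le\eps,\qquad\|c-p\|\le\eps/\rho(\eps).
\]
This is the near-stationarity criterion used for weakly convex problems~\cite{dd}. The point $p$ is feasible for all agents, while $c$ need only be close to it. Under \eqref{eq:two}, Gr\"onwall's inequality shows that an $\eps$-solution has $\|\nabla F(c)\|\le(1+e)\eps$.

\section{The Proposed Algorithm}\label{sec:alg}

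Let $\psi$ be doubling. The algorithm maintains a common center $c$ and a \emph{level} $s\in\{\eps,2\eps,4\eps,\dots\}$, which bounds the relevant subgradient of $F$. With $\eta=1/(64\kappa)$, the parameters at level $s$ are
\[
\lambda_s=22\rho(s),\quad R_s=\frac s{\lambda_s},\quad\gamma_s=\frac{R_s}{\psi(s)},\quad K_s=\Bigl\lceil\frac{4\psi(s)}{\eta^2s}\Bigr\rceil .
\]
Note that $R_s\le1/(22L_1)$.

\begin{algorithm}[htpb]
\caption{Clipped Proximal Splitting (CPS)}\label{alg}
\begin{algorithmic}
\STATE Choose an initial level $s_0$, and set $c=x^0$, $s=s_0$.
\LOOP
\STATE Set $\lambda=\lambda_s$, $\gamma=\gamma_s$, and $z_i^0=c$ for all $i$.
\FOR{$k=0,\dots,K_s-1$ and each agent $i$}
\STATE $x_i^k=J_i\bigl(\frac{z_i^k+\gamma\lambda c}{1+\gamma\lambda},\frac\gamma{1+\gamma\lambda}\bigr)$
\STATE $\bar r^k=\frac1N\sum_j(2x_j^k-z_j^k)$
\STATE $z_i^{k+1}=c+\operatorname{clip}_{2R_s}(z_i^k-x_i^k+\bar r^k-c)$
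\ENDFOR
\STATE $c^+=\frac1{NK_s}\sum_{i,k}x_i^k$
\IF{$\|c^+-c\|>R_s/16$}
\STATE $c\leftarrow c^+$, $s\leftarrow4s$ \quad(long stage)
\ELSIF{$s>\eps$}
\STATE $s\leftarrow s/2$ \quad(short stage)
\ELSE
\STATE \textbf{return} $c$ \quad(final short stage)
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Each stage applies Douglas--Rachford splitting~\cite{eb} to the functions $f_i+\frac\lambda2\|\cdot-c\|^2$. Under Assumption~\ref{as:one}, these functions may be nonconvex for every $\lambda$, because larger subgradients permit more negative curvature. Clipping keeps the subgradients seen by \emph{each} agent below $20\psi(s)$, and in that range the subproblem behaves as a strongly convex one. As in~\cite{bo}, the clipped quantity is an auxiliary variable and not the local gradient. The device is also related to multiplier safeguarding~\cite{abms}.

The outer rule sets the level from the observed step length. We will show that the level is always large enough, so no stage has to be rejected and no function value is evaluated.

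\section{Convergence Analysis}\label{sec:upper}

In this section, Assumptions~\ref{as:gap}--\ref{as:net} hold and $\psi$ is doubling.

\subsection{Auxiliary Results}

We call $(c,s)$ \emph{admissible}, with \emph{anchor} $p$, if
\[
\|p-c\|\le R_s,\qquad\lambda_s(c-p)\in\partial F(p).
\]
The subgradient in this definition has norm at most $s$. The first lemma says that a stage locates the anchor.

\begin{lemma}\label{lem:inner}
If $(c,s)$ is admissible with anchor $p$, then every resolvent call of the stage succeeds, and $\|c^+-p\|\le\eta R_s$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

The next lemma passes admissibility from one stage to the next.

\begin{lemma}\label{lem:prop}
Suppose that $g\in\partial F(p)$, $\|g\|\le s/4$ and $\|p-c\|\le R_s/4$. Then $(c,s)$ has an anchor $p'$ with
\[
F(p')+\tfrac{\lambda_s}2\|p'-c\|^2\le F(p)+\tfrac{\lambda_s}2\|p-c\|^2 .
\]
\end{lemma}
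\begin{proof}
Let $p'$ minimize $F+\frac{\lambda_s}2\|\cdot-c\|^2$ over $B(c,R_s)$. A point $y$ on the boundary has $\|y-p\|\le5R_s/4$. By \eqref{eq:F}, the objective at $y$ is at least
\[
F(p)+\lambda_sR_s^2\bigl(\tfrac12-\tfrac5{16}-\tfrac{25}{704}\bigr)>F(p)+\tfrac1{32}\lambda_sR_s^2 .
\]
The objective at $p$ is at most the right-hand side. Hence $p'$ is interior, and it is an anchor.
\end{proof}

We can now bound the cost of a run.

\begin{lemma}\label{lem:run}
Suppose that $(x^0,s_0)$ is admissible. Then all stages are admissible, and
\begin{equation}\label{eq:budget}
\sum_{\text{\rm long stages}}s^2/\rho(s)\le22528\,\Delta .
\end{equation}
If no level exceeds $\bar s\le\infty$ and the supremum below is finite, then Algorithm~\ref{alg} returns an $\eps$-solution within
\begin{equation}\label{eq:cost}
\OO\Bigl(\kappa^3D\Bigl[\sum_{\text{\rm levels }s\le s_0}\frac{\psi(s)}s+\Delta\sup_{\eps\le s\le\bar s}\frac{\psi(s)\rho(s)}{s^3}\Bigr]\Bigr)
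\end{equation}
rounds.
\end{lemma}
\begin{proof}
For a stage with anchor $p$, put $g=\lambda_s(c-p)$ and $\Phi=F(p)+\frac{\lambda_s}2\|p-c\|^2\ge\inf F$. At the first stage, \eqref{eq:F} with $x=p$ and $y=x^0$ gives $\Phi\le F(x^0)$.

In a short stage, Lemma~\ref{lem:inner} gives $\|p-c\|\le R_s/8$, so $\|g\|\le s/8$. If $s=\eps$, then $c$ is an $\eps$-solution. Otherwise, since $R_{s/2}\ge R_s/2$, Lemma~\ref{lem:prop} applies to $(c,s/2)$. Since $\lambda_{s/2}\le\lambda_s$, the value $\Phi$ does not increase.

In a long stage, $\|p-c\|\ge3R_s/64$. Doubling gives $\lambda_{4s}\le\kappa\lambda_s$ and $R_{4s}\ge4R_s/\kappa$. Thus $\|p-c^+\|\le R_{4s}/4$, and Lemma~\ref{lem:prop} applies to $(c^+,4s)$. The new value of $\Phi$ is at most
\[
F(p)+\tfrac12\kappa\lambda_s\eta^2R_s^2\le\Phi-\frac{\lambda_sR_s^2}2\cdot\frac{9-1}{4096}=\Phi-\frac{s^2}{22528\,\rho(s)} .
\]
This proves admissibility and \eqref{eq:budget}.

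A stage at level $s$ takes $2D(K_s+1)=\OO(\kappa^2D\psi(s)/s)$ rounds. By \eqref{eq:budget}, the long stages contribute at most the second term of \eqref{eq:cost}. Between two short stages at level $s$, there is a long stage at level $s/2$ or $s/4$. If $s>s_0$, such a stage also precedes the first short stage at level $s$. Charge each short stage to that long stage. Each long stage is charged at most twice, each time with $\OO(\kappa)$ times its own cost. The uncharged short stages give the first term of \eqref{eq:cost}.
\end{proof}

\subsection{Convergence Results}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:gap}--\ref{as:net} hold with $\psi(s)=b+\ell s$, and let $\eps>0$. Let $s_0$ be the least level with $s_0^2\ge44\rho(s_0)\Delta$. Then Algorithm~\ref{alg} returns an $\eps$-solution to all agents within
\[
\OO\Bigl(D\Bigl(\ell+\frac b\eps\Bigr)\Bigl[1+\frac{(L_0+L_1b+L_1\ell\eps)\Delta}{\eps^2}\Bigr]\Bigr)
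\]
rounds. The hidden constant is absolute.
\end{theorem}
\begin{proof}
A global minimizer $p$ of $F+\frac{\lambda_{s_0}}2\|\cdot-x^0\|^2$ exists, and $\|p-x^0\|^2\le2\Delta/\lambda_{s_0}\le R_{s_0}^2$. Hence $(x^0,s_0)$ is admissible. Both $\psi(s)/s$ and $\rho(s)/s^2$ are nonincreasing, so the supremum in \eqref{eq:cost}, with $\bar s=\infty$, is attained at $s=\eps$. The ratio $s^2/\rho(s)$ at least doubles from one level to the next. Hence there are $\OO(1+\rho(\eps)\Delta/\eps^2)$ levels up to $s_0$, each contributing at most $\psi(\eps)/\eps$ to the sum in \eqref{eq:cost}.
\end{proof}

\begin{remark}
For $b=0$ and fixed $\ell$, the bound is $\OO(D[1+L_0\Delta/\eps^2+L_1\Delta/\eps])$. This is $D$ times the rate of centralized gradient methods under the two-sided condition~\cite{vankov}. For fixed $b>0$, the leading term is $Db(L_0+L_1b)\Delta/\eps^3$. In that case the $\eps^{-2}$ rates of~\cite{bo,luo} remain better when \eqref{eq:two} holds.
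\end{remark}

For a profile of quadratic growth, the level $s_0$ of Theorem~\ref{th:upper} may not exist. A weaker property suffices: one of boundedly many levels is admissible.

\begin{theorem}\label{th:general}
Let Assumptions~\ref{as:gap}--\ref{as:net} hold with a doubling profile such that $\int_1^\infty s\,ds/\rho(s)=\infty$. There is a constant $C=C(\psi,L_0,L_1,\Delta)$ with the following property. For every $\eps\le1$, at most $C$ runs of Algorithm~\ref{alg}, taking at most $CD\eps^{-3}$ rounds in total, produce a list of points that contains an $\eps$-solution.
\end{theorem}
\begin{proof}
Let $\Psi(\lambda)=\min\{F+\frac\lambda2\|\cdot-x^0\|^2\}$. This function is nondecreasing, with values in $[\inf F,F(x^0)]$. If $(x^0,s)$ is not admissible, a minimizer $p$ for $\lambda_s$ has $\|p-x^0\|>R_s$. Using $p$ as a competitor for $\lambda_s/2$ gives
\[
\Psi(\lambda_s)-\Psi(\lambda_s/2)\ge s^2/(4\lambda_s).
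\]
Take a finite set of inadmissible levels, and group them by the interval $[2^j,2^{j+1})$ that contains $\lambda_s$. Within a group, the sum of $s^2/\lambda_s$ is at most $8/3$ times the term of the top level. That term is at most $4[\Psi(2^{j+1})-\Psi(2^{j-1})]$. Summing over $j$ gives $\sum s^2/\lambda_s\le22\Delta$, that is, $\sum s^2/\rho(s)\le484\Delta$.

Choose $s_1>2$ with $\int_2^{s_1}t\,dt/\rho(t)>726\Delta$. The intervals $[s,2s]$, for levels $s\in[1,s_1]$, cover $[2,s_1]$. Also $\int_s^{2s}t\,dt/\rho(t)\le\frac32s^2/\rho(s)$. Hence some level $s_0\in[1,s_1]$ is admissible.

Next choose $\bar s$ with $\int_{s_1}^{\bar s}t\,dt/\rho(t)>2\cdot10^5\Delta$. If the run from $s_0$ exceeded level $\bar s$, the intervals $[s,4s]$ of its long stages would cover $[s_1,\bar s]$. Since $\int_s^{4s}t\,dt/\rho(t)\le\frac{15}2s^2/\rho(s)$, this contradicts \eqref{eq:budget}. By \eqref{eq:cost}, the run ends within
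\[
\OO\bigl(\kappa^3D\,\psi(\bar s)\,[\eps^{-1}+\rho(\bar s)\Delta\eps^{-3}]\bigr)
\]
rounds. Neither $s_1$ nor $\bar s$ depends on $\eps$.

Finally, start one run from each level in $[1,s_1]$. Abort a run if it exceeds this budget or if a resolvent call fails, and list the outputs of the others.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We use the zero-respecting model of~\cite{carmon}. Every vector that an agent queries, sends or outputs must be supported on coordinates that are nonzero in the starting point, in a message it has received, or in an answer of its own resolvent. The messages may be arbitrarily long, and an agent may make any finite number of resolvent calls between rounds. Algorithm~\ref{alg} is zero-respecting. We say that a method \emph{needs} $\tau$ rounds if no agent holds an $\eps$-solution earlier.

Let $N$ be divisible by four. Fix disjoint sets $\mathcal A_1,\mathcal A_2$ of $N/4$ agents each, such that every directed path from either set to the other has length at least $D'\ge1$. On a directed ring, two opposite arcs give $D'>D/4$.

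\subsection{Auxiliary Results}

The first ingredient is a weakly convex chain with a front that is $m$ coordinates wide. Wide fronts come from Carmon et al.~\cite{carmon}, and the split into odd and even links comes from~\cite{as,scaman}. Let $E_j$ be the subspace of vectors that vanish after coordinate $j$, and let $x_\tail$ denote the last $m+1$ coordinates of $x$.

\begin{lemma}\label{lem:chain}
Let $m\ge36$ and $T\ge4$ be integers, $n=mT$, and $\beta>0$. There are a closed convex set $\K\subset\R^{n+1}$, a point $x^0\in\K\cap E_m$, convex $\frac12$-Lipschitz functions $P_1,P_2$, and a convex quadratic $q$ with $\nabla^2q\preceq\beta I$, such that $w_i=2P_i-q$ and $w=\frac12(w_1+w_2)$ have the following properties.
\begin{enumerate}
\item[(a)] $w(x^0)\le T/(3\beta m^2)$, and $w(x)\ge-\frac\beta3\|x_\tail\|^2$ on $\K$.
\item[(b)] For $x\in\K$, every $a\in\partial w(x)+N_\K(x)$ satisfies
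\[
\|a\|\ge\theta(x):=\max\Bigl\{\tfrac1{72m},\sqrt{\tfrac23\beta\,(-w(x))_+}\Bigr\}.
\]
\item[(c)] Let $x\in\K$, $1\le j\le n-m$ and $j\equiv i\pmod2$. The projection $x'$ of $x$ onto $E_j$ lies in $\K$, and $w_i(x')\le w_i(x)+\frac\beta2\|x'-x\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

The second ingredient turns heterogeneity into negative curvature. Let $\omega:\R\to[0,\infty)$ be convex, nondecreasing and $M$-Lipschitz, with one-sided derivatives $\omega'_\pm$. Add a scalar variable $t$, and assign
\begin{equation}\label{eq:hard}
\begin{aligned}
&\iota_\K(x)+2\omega\bigl(w_1(x)+t\bigr)&&\text{to each agent in }\mathcal A_1,\\
&\iota_\K(x)+2\omega\bigl(w_2(x)-t\bigr)&&\text{to each agent in }\mathcal A_2 .
\end{aligned}
\end{equation}
All other agents receive the zero function. The starting point is $(x^0,t^0)$, with $t^0=\frac12(w_2-w_1)(x^0)$.

The two groups have large and opposite derivatives in $t$. These derivatives cancel in $F$, but under \eqref{eq:pln} they allow each group a large negative curvature in $x$.

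\begin{lemma}\label{lem:lift}
Let $\beta\le L_1+L_0/(2M)$. The instance \eqref{eq:hard} has the following properties.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:one} holds, and the initial gap is at most $\omega(w(x^0))$.
\item[(b)] For each $g\in\partial F(x,t)$, there is $\mu\in[\frac12\omega'_-(w(x)),M]$ such that
\begin{gather}
\|g\|\ge\mu\,\theta(x)/\sqrt2,\label{eq:slope}\\
\|g\|\ge\tfrac35\mu\quad\text{or}\quad\mu\le\tfrac52\omega'_+(w(x)).\label{eq:either}
\end{gather}
Moreover, $g$ is an average of local subgradients with $\|g\|+\|g_i-g\|\le5\|g\|+3\mu$.
\item[(c)] In any zero-respecting method, all vectors held before round $D'mT/4$ have $x_\tail=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

If $\psi(s)\ge10s$, part (b) reduces Assumption~\ref{as:dis} to the inequality
\begin{equation}\label{eq:check}
6\mu\le\psi(\|g\|).
\end{equation}

\subsection{Complexity Results}

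\begin{theorem}\label{th:lower}
Let $\psi(s)=b+\ell s$, with $\ell\ge10$ and $b\ge0$. Suppose that $\ell+b/\eps\ge5\cdot10^4$ and $\rho(\eps)\Delta/\eps^2\ge4\cdot10^5$. There is an instance satisfying Assumptions~\ref{as:gap}--\ref{as:dis}, in a dimension that depends on the parameters, on which every zero-respecting method needs
\[
\Omega\Bigl(D'\Bigl(\ell+\frac b\eps\Bigr)\frac{(L_0+L_1b+L_1\ell\eps)\Delta}{\eps^2}\Bigr)
\]
rounds. The hidden constant is absolute.
\end{theorem}
\begin{proof}
Write $\rho=\rho(\eps)$, and set
\begin{gather*}
m=\Bigl\lfloor\frac{\psi(\eps)}{1224\,\eps}\Bigr\rfloor,\quad T=\Bigl\lfloor\frac{\rho\Delta}{10^5\eps^2}\Bigr\rfloor,\quad M=204m\eps,\\
\beta=L_1+\frac{L_0}{2M},\quad r=\frac{\beta\eps^2}{\rho^2},\quad\omega(y)=M(y+r)_+ .
\end{gather*}
Then $m\ge40$, $T\ge4$ and $\psi(\eps)/7\le M\le\psi(\eps)/6$. Consequently $\rho/7\le M\beta\le\rho/2$, and the initial gap is at most
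\[
\frac{MT}{3\beta m^2}+Mr\le\frac{7\cdot204^2\,T\eps^2}{3\rho}+\frac{\eps^2}{2\rho}\le\Delta .
\]
Since $72\sqrt2<102$, \eqref{eq:slope} gives $\mu\le\min\{M,102m\|g\|\}$. Hence
\[
6\mu\le\frac{\psi(\eps)}\eps\min\{\eps,\|g\|\}\le\psi(\|g\|),
\]
which is \eqref{eq:check}.

If $w(x)>-r$, then $\mu\ge M/2$, and \eqref{eq:slope} gives $\|g\|>\eps$. A point with a subgradient of norm at most $\eps$ therefore has $w(x)\le-r$. By Lemma~\ref{lem:chain}(a), it has $\|x_\tail\|\ge\sqrt3\,\eps/\rho$. So no vector with zero tail is an $\eps$-solution, and Lemma~\ref{lem:lift}(c) completes the proof.
\end{proof}

For a rapidly growing profile, $\omega$ can be made arbitrarily steep at a bounded cost in function value. This hides an arbitrarily long chain inside a fixed gap.

\begin{theorem}\label{th:impossible}
Let $L_1>0$. Let $\psi$ be nondecreasing, with $\psi(s)\ge10s$ and $I:=\int_1^\infty s\,ds/\psi(s)<\infty$. Suppose that $\Delta>108(2+60I)/L_1$ and $\eps\le1$. Then, for every $\tau$, there is an instance satisfying Assumptions~\ref{as:gap}--\ref{as:dis}, in a dimension that depends on $\tau$, on which every zero-respecting method needs at least $\tau$ rounds.
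\end{theorem}
\begin{proof}
For $k\ge0$, define
\[
\sigma_k=\inf\{s\ge1:\psi(s)\ge15\cdot2^k\},\qquad\theta_k=6\sigma_k/2^k .
\]
If $1\le s<\sigma_k$, then $2^k>\psi(s)/15$. Therefore
\begin{equation}\label{eq:series}
\sum_{k\ge0}\frac{\sigma_k^2}{2^k}=2+\int_1^\infty2s\sum_{k:\,\sigma_k>s}2^{-k}\,ds\le2+60I .
\end{equation}
In particular, $2^k\theta_k^2\to0$. Put $\beta=L_1$ and $r_k=\frac3{2\beta}\sum_{j\ge k-1}\theta_j^2$ for $k\ge1$. These numbers decrease strictly to zero.

Fix a large integer $\bar k$, and set $T=4$ and $m=\lfloor1/(72\theta_{\bar k})\rfloor$. Let $\omega$ vanish on $(-\infty,-r_1]$. Give it slope $2^k$ on $(-r_k,-r_{k+1})$ for $1\le k<\bar k$, and slope $M=2^{\bar k}$ on $(-r_{\bar k},\infty)$. By \eqref{eq:series},
\[
\omega(0)\le\sum_{k\ge1}2^k(r_k-r_{k+1})=\frac{108}\beta\sum_{k\ge0}\frac{\sigma_k^2}{2^k}<\Delta .
\]
The initial gap is at most $\omega(0)+2^{\bar k}T/(3\beta m^2)$. The last term is $\OO(2^{\bar k}\theta_{\bar k}^2/\beta)$, so the gap is below $\Delta$ for large $\bar k$.

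We verify \eqref{eq:check}. If $w(x)\le-r_1$, then $\theta(x)\ge\theta_0\ge6$. Thus \eqref{eq:slope} gives $\|g\|\ge4\mu$, which suffices.

Suppose instead that $w(x)>-r_1$, and write $\omega'_+(w(x))=2^k$. Then $\mu\ge2^{k-2}$. We also have $\theta(x)\ge\theta_k$: for $k<\bar k$ this follows from $w(x)<-r_{k+1}$, and for $k=\bar k$ from the choice of $m$. By \eqref{eq:slope},
\begin{equation}\label{eq:high}
\|g\|\ge\frac6{4\sqrt2}\,\sigma_k>\sigma_k\ge1 .
\end{equation}
In the first case of \eqref{eq:either}, $\psi(\|g\|)\ge10\|g\|\ge6\mu$. In the second, $\psi(\|g\|)\ge15\cdot2^k\ge6\mu$. Hence Assumption~\ref{as:dis} holds.

By \eqref{eq:high}, a point with a subgradient of norm at most one has $w(x)\le-r_1\le-54/\beta$. By Lemma~\ref{lem:chain}(a), it has $\|x_\tail\|>1/L_1\ge\eps/\rho(\eps)$. Lemma~\ref{lem:lift}(c) shows that $D'm$ rounds are needed, and $m\to\infty$ as $\bar k\to\infty$.
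\end{proof}When $L_1>0$, the integrals of $s/\rho(s)$ and $s/\psi(s)$ diverge together. Theorems~\ref{th:general} and~\ref{th:impossible} therefore give an exact criterion.

\begin{corollary}
Let $L_1>0$, let $N$ be divisible by four, and let $\psi$ be a doubling profile with $\psi(s)\ge10s$. Under Assumptions~\ref{as:gap}--\ref{as:net}, consider the number of rounds needed by the best zero-respecting method in the worst case over all dimensions. This number is finite for all $\Delta$ and all $\eps\le1$ if and only if
\[
\int_1^\infty\frac{s\,ds}{\psi(s)}=\infty .
\]
For $\psi(s)=b+10s+s^\alpha$ with $\alpha\ge1$, the criterion is $\alpha\le2$.
\end{corollary}

\begin{remark}\label{rem:two}
Under the two-sided condition \eqref{eq:two} with $L_1>0$, every finite profile can be tolerated. If $F(x)\le F(x^0)$, Ekeland's principle gives $x'\in B(x,1/L_1)$ with $\|\nabla F(x')\|\le L_1\Delta$. By \eqref{eq:dis} at $x'$ and Gr\"onwall's inequality, $L_0+L_1\|\nabla f_i\|\le L:=e^2\rho(L_1\Delta)$ on $B(x,1/L_1)$. A gradient step on $F$ with stepsize $1/L$ stays in this ball and decreases $F$ by at least $\|\nabla F(x)\|^2/(2L)$. Thus $\OO(D[1+L\Delta/\eps^2])$ rounds suffice. One may discard the upper curvature bound in~\cite{bo}, or allow arbitrary growth of the dissimilarity, but not both.
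\end{remark}

\section{Conclusions}\label{sec:conc}

With exact local proximal steps, decentralized nonconvex optimization requires no upper bound on curvature. For affine dissimilarity, Theorems~\ref{th:upper} and~\ref{th:lower} determine the worst-case communication cost in their common parameter range. For general doubling profiles, an integral test decides whether that cost is finite.

The lower bounds are proved for zero-respecting methods and profiles with $\psi(s)\ge10s$. The algorithm uses a fixed graph and known constants, and we do not bound the local work inside a resolvent call. Removing these restrictions remains open, as does finding matching bounds for superlinear profiles.

\appendices
\section*{Appendix A: Proof of Lemma~\ref{lem:hess}}

The case $L_1=0$ follows from Taylor's formula, so let $L_1>0$. Fix $x$, and put $g=\nabla f(x)$ and $\mathcal B=B(x,1/(2L_1))$. Take $\lambda>2(L_0+L_1\|g\|)$. A minimizer $y$ of $f(y)-\langle g,y\rangle+\frac\lambda2\|y-x\|^2$ over $\mathcal B$ satisfies
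\begin{equation}\label{eq:kkt}
\nabla f(y)-g+\mu(y-x)=0
\end{equation}
for some $\mu\ge\lambda$. At every solution of \eqref{eq:kkt} with $y\in\mathcal B$ and $\mu\ge\lambda$, we have $\|\nabla f(y)\|\le\|g\|+\mu/(2L_1)$. By \eqref{eq:one},
\[
H:=\nabla^2f(y)+\mu I\succeq\bigl(\lambda/2-L_0-L_1\|g\|\bigr)I\succ0 .
\]

Suppose that $y\ne x$. The implicit function theorem continues $y$ to larger $\mu$, with $dy/d\mu=-H^{-1}(y-x)$. Along this curve, $\|y-x\|$ is nonincreasing and decays at most exponentially. Hence the curve stays in $\mathcal B$, exists for all larger $\mu$, and never reaches $x$. But for $\mu>\max_{\mathcal B}\|\nabla^2f\|$, the only solution of \eqref{eq:kkt} in $\mathcal B$ is $x$. This is a contradiction.

Thus $x$ is the minimizer. Letting $\lambda$ decrease to $2L_0+2L_1\|g\|$ proves the lemma.

\section*{Appendix B: Proof of Lemma~\ref{lem:inner}}

We drop the subscript $s$, and write $G=\psi(s)$ and $\rho=\rho(s)$. Decompose $g=\lambda(c-p)$ by Assumption~\ref{as:dis}, and put
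\[
\delta_i=g_i-g,\qquad z_i^\star=p+\gamma\delta_i .
\]
Then $\sum_i\delta_i=0$, $\|g_i\|\le G$, $\|\delta_i\|\le G$, and $z_i^\star\in B(c,2R)$.

\emph{The local step.} Let $z\in B(c,2R)$, which holds for every $z_i^k$ because of clipping. Define
\[
Q(y)=f_i(y)+\tfrac\lambda2\|y-c\|^2+\tfrac1{2\gamma}\|y-z\|^2 .
\]
For $y\in B(c,10R)$, we have $\|y-p\|\le11R\le1/(2L_1)$. Applying \eqref{eq:pln} at $p$ and using $\lambda\ge\rho$ gives
\[
Q(y)\ge Q(p)+\tfrac1\gamma\langle z_i^\star-z,y-p\rangle+\tfrac1{2\gamma}\|y-p\|^2 .
\]
A minimizer $x$ of $Q$ over this ball therefore has $\|x-p\|\le2\|z_i^\star-z\|\le8R$. So $\|x-c\|\le9R$, and $x$ is interior. It follows that
\[
h:=(z-x)/\gamma-\lambda(x-c)\in\partial f_i(x),
\]
with $\|h\|\le11G+9s\le20G$.

Put $\tilde z=(z+\gamma\lambda c)/(1+\gamma\lambda)$ and $\tilde\gamma=\gamma/(1+\gamma\lambda)$. Then $h=(\tilde z-x)/\tilde\gamma$, $\|\tilde z-x\|\le11R$, and $\tilde\gamma L_0\le1/22$. Hence $x=J_i(\tilde z,\tilde\gamma)$, and the call succeeds. By \eqref{eq:hypo},
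\begin{equation}\label{eq:strong}
\begin{aligned}
\Bigl\langle\frac{z-x}\gamma-\delta_i,x-p\Bigr\rangle
&=\langle h-g_i,x-p\rangle+\lambda\|x-p\|^2\\
&\ge(\lambda-11\rho)\|x-p\|^2=\tfrac\lambda2\|x-p\|^2 .
\end{aligned}
\end{equation}

\emph{The network step.} Denote stacked variables by bold letters, with $\|\boldsymbol z\|^2=\frac1N\sum_i\|z_i\|^2$. Let $\Pi$ replace each component by the average, and let $\boldsymbol p=(p,\dots,p)$. Put $\boldsymbol r^k=2\boldsymbol x^k-\boldsymbol z^k$ and $\boldsymbol r^\star=2\boldsymbol p-\boldsymbol z^\star$. Expanding squares and using \eqref{eq:strong} gives
\[
\|\boldsymbol r^k-\boldsymbol r^\star\|^2\le\|\boldsymbol z^k-\boldsymbol z^\star\|^2-2\gamma\lambda\|\boldsymbol x^k-\boldsymbol p\|^2 .
\]
Before clipping, the next iterate is $\frac12[\boldsymbol z^k+(2\Pi-I)\boldsymbol r^k]$. The map $2\Pi-I$ is an isometry that takes $\boldsymbol r^\star$ to $\boldsymbol z^\star$. Clipping projects each component onto a ball that contains $z_i^\star$. Therefore
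\[
\|\boldsymbol z^{k+1}-\boldsymbol z^\star\|^2\le\|\boldsymbol z^k-\boldsymbol z^\star\|^2-\gamma\lambda\|\boldsymbol x^k-\boldsymbol p\|^2 .
\]
Now sum over $k$, and use $\|\boldsymbol z^0-\boldsymbol z^\star\|\le2R$ and $\gamma\lambda=s/G$. Jensen's inequality gives
\[
\|c^+-p\|^2\le\frac{4R^2G}{sK}\le\eta^2R^2 .
\]

\section*{Appendix C: Proof of Lemma~\ref{lem:chain}}

We first work in unscaled coordinates $\xi=(u,v)\in\R^n\times\R$. Set $u_j=1$ for $j\le0$, and $d_j=u_{j-1}-u_j$. Let $d^{(1)}$ and $d^{(2)}$ collect the entries of $d=(d_1,\dots,d_n)$ with odd and even indices, respectively. Define
\begin{gather*}
\hat\K=\{1\ge u_1\ge\dots\ge u_n\ge0,\ v\ge0\},\\
y=v+m^{-1/2}\sum_{j>n-m}u_j,\qquad\hat q=\tfrac12\bigl(\|u\|^2+y^2-n\bigr),\\
\hat P_i=m^{3/2}\|d^{(i)}\|,\qquad\hat w=\hat P_1+\hat P_2-\hat q .
\end{gather*}
Then $\nabla^2\hat q\preceq3I$, and each $\hat P_i$ is $\sqrt2\,m^{3/2}$-Lipschitz. The starting point $\xi^0$ has $u_j=(1-j/m)_+$ and $v=0$.

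To obtain the objects in the lemma, set $x=\xi/(\beta m^{3/2})$ and divide all function values by $3\beta m^3$. This divides subgradients by $3m^{3/2}$ and multiplies Hessians by $\beta/3$. The stated bounds on $P_i$ and $q$ follow.

\emph{Part (a).} At $\xi^0$, we have $\|d\|^2=1/m$, so $\hat w(\xi^0)\le2m+n/2\le n$. On $\hat\K$, we have $\hat w\ge-y^2/2\ge-\|\xi_\tail\|^2$. Scaling gives both claims.

\emph{Part (b).} Since $\hat w\ge-y^2/2$, it suffices to show that every $a\in\partial\hat w(\xi)+N_{\hat\K}(\xi)$ satisfies
\[
\|a\|\ge\max\{y,\sqrt m/24\}.
\]
The $v$-component of $a$ is at most $-y$, so $\|a\|\ge y$. If $u_n>1/2$, then $y\ge\sqrt m/2$ and we are done. Assume from now on that $u_n\le1/2$.

Put $A(u)=\|d^{(1)}\|+\|d^{(2)}\|$. Let $(u',v)\in\hat\K$ with $u'\ge u$ coordinatewise. Convexity of $A$ and the coordinatewise bound $\nabla_u\hat q\ge u\ge0$ give
\begin{equation}\label{eq:test}
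\|a\|\,\|u'-u\|\ge\langle u,u'-u\rangle+m^{3/2}\bigl(A(u)-A(u')\bigr).
\end{equation}

\noindent\textbf{Case 1:} $A(u)\le3/\sqrt m$. Shift the front by taking $u'_j=u_{j-2}$. This preserves the parity of the links, so $A(u')\le A(u)$. Since $u'_j-u_j=d_j+d_{j-1}$, we have $\|u'-u\|\le2\|d\|\le6/\sqrt m$. Also, $\|d\|^2\le9/m\le1/4$, so
\[
\langle u,u'-u\rangle\ge\sum_{j=1}^nu_jd_j=\tfrac12\bigl(1-u_n^2-\|d\|^2\bigr)\ge\tfrac14 .
\]
Then \eqref{eq:test} gives $\|a\|\ge\sqrt m/24$.

\noindent\textbf{Case 2:} $A(u)>3/\sqrt m$. Widen the front by taking $u'_j=\frac1m\sum_{k=0}^{m-1}u_{j-k}$. The entries of $u'-u$ lie in $[0,1]$ and sum to at most $m$, so $\|u'-u\|\le\sqrt m$. The successive differences of $u'$ lie in $[0,1/m]$ and sum to at most one, so $A(u')\le\sqrt{2/m}$. Then \eqref{eq:test} gives $\|a\|\ge(3-\sqrt2)\sqrt m$.

\emph{Part (c).} Projection onto $E_j$ preserves $\hat\K$. It leaves $d_k$ unchanged for $k\le j$ and sets it to zero for $k\ge j+2$. Since $j\equiv i\pmod2$, the link $d_{j+1}$ does not occur in $P_i$. Hence $P_i(x')\le P_i(x)$. Since $j\le n-m$, the quadratic $q$ does not couple the deleted coordinates to the retained ones, and it has no linear term. Thus $q(x)-q(x')\le\frac\beta2\|x-x'\|^2$.

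\section*{Appendix D: Proof of Lemma~\ref{lem:lift}}

The global objective is
\[
F=\iota_\K+\tfrac12\bigl[\omega(w_1+t)+\omega(w_2-t)\bigr].
\]
All functions involved are weakly convex, and their finite parts are locally Lipschitz. The sum and chain rules therefore hold with equality~\cite[Ch.~10]{rw}. The subgradients of an agent in $\mathcal A_i$ are the vectors
\begin{equation}\label{eq:sub}
h=(\nu+2\mu_ia_i,\ \pm2\mu_i),
\end{equation}
where $\nu\in N_\K(x)$, $a_i\in\partial w_i(x)$ and $\mu_i\in\partial\omega(w_i(x)\pm t)\subset[0,M]$. The sign is $+$ for $i=1$ and $-$ for $i=2$.

\emph{Part (a).} By convexity of $\omega$ and $\beta$-weak convexity of $w_i$, inequality \eqref{eq:pln} holds for $h$ with coefficient $2\mu_i\beta$ in place of $L_0+L_1\|h\|$. Since $2\mu_i\le\|h\|$ and $\mu_i\le M$,
\begin{equation}\label{eq:modulus}
2\mu_i\beta\le L_0+L_1\|h\|.
\end{equation}
This proves Assumption~\ref{as:one}. Moreover, $F\ge0$ and $F(x^0,t^0)=\omega(w(x^0))$.

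\emph{Part (b).} For some $\mu_1,\mu_2$ as above, $\pi_i\in\partial P_i(x)$ and $\nu\in N_\K(x)$, we have
\[
g=\bigl(\nu-\mu\nabla q(x)+\mu_1\pi_1+\mu_2\pi_2,\ \chi\bigr),
\]
where $\mu=\frac12(\mu_1+\mu_2)$ and $\chi=\frac12(\mu_1-\mu_2)$. The number $w(x)$ is the midpoint of the two arguments of $\omega$. Hence
\[
2\mu\ge\max_i\mu_i\ge\omega'_-(w(x)),\quad
\mu-|\chi|=\min_i\mu_i\le\omega'_+(w(x)).
\]
Since $|\chi|\le\|g\|$, this proves the range of $\mu$ and \eqref{eq:either}.

If $\mu=0$, give the subgradient $2g$ to the agents in $\mathcal A_1\cup\mathcal A_2$ and zero to the others. All claims then hold. If $\mu>0$, set
\[
a=\nu/\mu-\nabla q(x)+\pi_1+\pi_2,\qquad\pi=\pi_1-\pi_2 .
\]
Then $\|\pi\|\le1$ and $g=(\mu a+\chi\pi,\chi)$. It follows that $\mu\|a\|\le\sqrt2\|g\|$, and Lemma~\ref{lem:chain}(b) gives \eqref{eq:slope}.

Define $h_1=\mu_1(a+\pi,1)$ and $h_2=\mu_2(a-\pi,-1)$. Each $2h_i$ has the form \eqref{eq:sub}, and $\frac12(h_1+h_2)=g$. Give $2h_i$ to the agents in $\mathcal A_i$ and zero to the others, so that the average is $g$. Since $|\chi|\le\mu$,
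\[
\|h_i-g\|=\|(\chi a+\mu\pi,\mu)\|\le\sqrt2\,(\|g\|+\mu).
\]
Therefore
\[
\|g\|+\|2h_i-g\|\le2\|g\|+2\|h_i-g\|\le5\|g\|+3\mu .
\]
For the remaining agents, the left-hand side of \eqref{eq:dis} is $2\|g\|$.

\emph{Part (c).} We identify $E_j$ with $E_j\times\R$, leaving $t$ free. Suppose that an agent in $\mathcal A_i$ queries $Z\in E_j$, where $j\le n-m$ and $j\equiv i\pmod2$. Let $X=(x,t)$ be the answer, and let $X'=(x',t)$ be its projection onto $E_j$. With $h=(Z-X)/\gamma$, we have
\[
\langle h,X'-X\rangle=\|x'-x\|^2/\gamma .
\]
On the other hand, \eqref{eq:sub}, weak convexity and Lemma~\ref{lem:chain}(c) give
\begin{align*}
\langle h,X'-X\rangle&\le2\mu_i\bigl(w_i(x')-w_i(x)+\tfrac\beta2\|x'-x\|^2\bigr)\\
&\le2\mu_i\beta\|x'-x\|^2 .
\end{align*}
By \eqref{eq:modulus} and \eqref{eq:J}, $2\mu_i\beta\le L_0+1/(2\gamma)<1/\gamma$. Hence $X\in E_j$. The resolvent of the zero function is the identity, so only the other group can leave $E_j$ by local computation.

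For $j\ge m$, let $\tau_j$ be the first round at which some agent holds a vector outside $E_j$. Let $m<j\le n-m$. The first agent to leave $E_j$ belongs to the group that cannot leave $E_{j-1}$ on its own. It must therefore have been reached by a sequence of messages that started in the other group no earlier than $\tau_{j-1}$. This gives $\tau_j\ge\tau_{j-1}+D'$. Consequently,
\[
\tau_{n-m}\ge(n-2m)D'\ge D'mT/4 .
\]
Before that round, every vector has zero tail.

\end{document}
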